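# Bartlett Correction of Partial and Empirical Likelihood for the Cox Regression Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial likelihood and the bias-corrected empirical likelihood have the same first-order theory in the Cox model. In this paper they are compared to higher order, for a fixed number of bounded, time-independent covariates and a study that follows a positive fraction of subjects to its end. Saddlepoint and Edgeworth expansions of every order are proved, with no smoothness assumption on the covariate or censoring distribution. Under proportional hazards, the partial likelihood ratio is Bartlett correctable with error $O(n^{-2})$, whereas the bias-corrected empirical likelihood ratio never is. The upper tail of the latter is too light by an explicit amount, so that BIC-type criteria based on it admit a given irrelevant predictor less often in large samples. Recomputing the score residuals once with the empirical likelihood weights restores Bartlett correctability, even when the hazard ratios are bounded but not constant. The coverage results carry over to locally maximized SCAD-penalized likelihoods.

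**Keywords**

Bartlett correction; bias-corrected empirical likelihood; Edgeworth expansion; moderate deviations; partial likelihood; right censoring; saddlepoint approximation; variable selection

## 1 Introduction

Inference and variable selection in the Cox (1972) model are usually based on the partial likelihood. Empirical likelihood (EL; Owen, 2001) offers an alternative. Qin and Jing (2001) applied it with a known baseline hazard. Sun *et al.* (2009) and Zhao and Jinnah (2012) substituted an estimated cumulative hazard and obtained the bias-corrected EL. Wang *et al.* (2019) added a penalty, proved the oracle property and Wilks' theorem, and observed fewer false selections than with partial likelihood in simulations. Their limit laws are also those of the partial likelihood, so a comparison of the two methods requires higher-order theory.

The usual higher-order argument for EL is Bartlett correctability: rescaling the statistic reduces the error of the chi-square approximation from $O(n^{-1})$ to $O(n^{-2})$. DiCiccio *et al.* (1991) proved this for smooth functions of means, and Chen and Cui (2007) for estimating equations. Neither result covers the Cox model, whose statistics depend on entire risk-set processes. For that model, Gu (1992) obtained a one-term Edgeworth expansion, and Gu and Zheng (1993) derived the Bartlett adjustment of the partial likelihood ratio for a scalar parameter. Tu *et al.* (2005) corrected the score test, and Pierce and Bellio (2015) developed bootstrap and second-order methods. Mykland (1995, 1999) studied cumulants of likelihood-like statistics, including those of survival analysis. The general theory of symmetric statistics gives a remainder $O(n^{-1-\nu})$ with a small $\nu>0$ (Bloznelis and Götze, 2022). To our knowledge, expansions of every order have not been established for the Cox model, and the correctability of the bias-corrected EL has been open.

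This paper settles the comparison for a fixed number of bounded covariates, under conditions (C1)–(C3) below. We first prove expansions of every order, with relative error. They hold even for a single binary covariate, when the statistics take finitely many values. We then show that, under proportional hazards, the partial likelihood ratio is Bartlett correctable for every nested linear hypothesis and the bias-corrected EL ratio for none. Finally, one reweighting step makes EL correctable, with or without proportional hazards.

Several ideas come from earlier work. The reweighting is the sequential linearization of Wood *et al.* (1996), applied to the Cox score. The connection between Bartlett correction and large deviations appears in Mykland (1999), and the entropy comparison for EL is in the spirit of Kitamura (2001). We also use the symmetrization method of Götze (1979) and a cumulant bound of Féray *et al.* (2016). The main new step is Lemma A.4, which bounds Fourier transforms at all polynomial frequencies by reflecting failure times within short intervals.

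Section 2.1 defines the statistics and Section 2.2 states their asymptotic properties. Section 3 gives applications, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Methodology

Let $T$, $C$ and $x\in\mathbb R^p$ be the survival time, censoring time and covariate vector. We observe $n$ independent copies of $(x,z,\delta)$, where $z=\min(T,C)$ and $\delta=\mathbb I(T<C)$. Their law is $P$, their empirical measure is $P_n$, and $Qf=\int f\,dQ$. Put $Y(t)=\mathbb I(z\ge t)$ and $N(t)=\delta\,\mathbb I(z\le t)$. Throughout, we assume the following for some $c>0$.

- **(C1)** The dimension $p$ is fixed. The vector $x$ is bounded and time-independent, with nonsingular covariance matrix.
- **(C2)** $T$ and $C$ are independent given $x$, $C\le1$, and $\Pr(C=1\mid x)\ge c$.
- **(C3)** The hazard satisfies $c\,h_0(t)\le h(t|x)\le h_0(t)/c$ on $[0,1]$, for a positive integrable $h_0$.

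Condition (C3) holds in particular under the proportional hazards model
$$h(t|x)=h_0(t)\exp(x^\top\beta_0),\tag{2.1}$$
which is assumed only where stated.

For a measure $Q$ and a parameter $\beta$, define
$$S_Q(t)=Q[Y(t)e^{x^\top\beta}],\qquad \mu_Q(t)=\frac{Q[xY(t)e^{x^\top\beta}]}{S_Q(t)},\qquad dH_Q(t)=\frac{Q[dN(t)]}{S_Q(t)}.$$
We write $S_Q(\beta,t)$ when the parameter must be shown. The log partial likelihood, its score and the score residual are
$$\ell(Q,\beta)=Q[\delta\{x^\top\beta-\log S_Q(z)\}],\qquad U(Q,\beta)=Q[\delta\{x-\mu_Q(z)\}],$$
$$W_Q=\int_0^1\{x-\mu_Q(t)\}\{dN(t)-Y(t)e^{x^\top\beta}dH_Q(t)\}.$$
Note that $QW_Q=U(Q,\beta)$.

Let $\hat\beta(Q)$ maximize $\ell(Q,\cdot)$, and put $\hat\beta=\hat\beta(P_n)$ and $\beta_0=\hat\beta(P)$. If (2.1) fails, $\beta_0$ is the least false parameter (Lin and Wei, 1989). The symbols $S,\mu,H,W$ refer to $(P,\beta_0)$. Set
$$I=-\partial_\beta U(P,\beta_0),\qquad \Omega=P[WW^\top],\qquad \Sigma=I\Omega^{-1}I.$$
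These matrices are positive definite, and they coincide under (2.1).

### 2.1 Likelihood ratios and their correction

Fix a probability measure $Q$ and a parameter $\beta$. Starting from $Q_0=Q$, define
$$dQ_k=\frac{dQ}{1+\lambda_k^\top W_{Q_{k-1}}},\qquad\text{where $\lambda_k$ solves } Q_kW_{Q_{k-1}}=0.\tag{2.2}$$
Put
$$\Phi_0(Q,\beta)=\ell(Q,\hat\beta(Q))-\ell(Q,\beta),\qquad \Phi_k(Q,\beta)=Q\log(1+\lambda_k^\top W_{Q_{k-1}}),\quad k\ge1.$$
Thus $k=0$ gives the partial likelihood, and $-n\Phi_1(P_n,\beta)$ is the bias-corrected EL in equation (2.9) of Wang *et al.* (2019). We call $\Phi_2$ the *reweighted* EL. It recomputes the risk-set means and the Breslow estimator with the EL weights, and then applies EL to the new residuals.

Let $\mathcal B_0\subset\mathcal B_1$ be affine subspaces of $\mathbb R^p$ that contain $\beta_0$ and whose dimensions differ by $l\ge1$. The likelihood ratio statistics are
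$$\phi_k=2n\Psi_k(P_n),\qquad \Psi_k(Q)=\min_{\mathcal B_0}\Phi_k(Q,\cdot)-\min_{\mathcal B_1}\Phi_k(Q,\cdot).\tag{2.3}$$
The minima are local. For the statistics, they are taken within distance $1/\log n$ of $\hat\beta$. A statistic may be given any value on samples where it is undefined.

Let $e_i$ be the point mass at observation $i$ minus $P_n$. The estimated Bartlett factor is formed from derivatives with respect to the case weights:
$$\hat b_k=\frac1{3ln}\sum_i\Psi_k^{(3)}(P_n)[e_i,e_i,e_i]+\frac1{4ln^2}\sum_{i,j}\Psi_k^{(4)}(P_n)[e_i,e_i,e_j,e_j].\tag{2.4}$$
It requires no model for the censoring. Let $b_k$ be the same expression with $P$ in place of $P_n$, and define the corrected statistic
$$\tilde\phi_k=\phi_k/(1+\hat b_k/n).$$

### 2.2 Asymptotic properties

Each of $\phi_k$ and $\tilde\phi_k$ has a signed root in $\mathbb R^l$, whose squared length is the statistic. It is constructed in Lemma A.2.

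**Theorem 2.1.** *Assume (C1)–(C3). Let $r_n$ be $\sqrt n\,\Sigma^{1/2}(\hat\beta-\beta_0)$, with $l=p$, or the signed root of $\phi_k$ or $\tilde\phi_k$. For $k=0$ assume also (2.1). Fix $0<\epsilon<1/2$ and $A\ge1$. Then there is a random vector $r_n^\circ$ such that*
$$\Pr(|r_n-r_n^\circ|>n^{-A})=O(e^{-cn^{1-\epsilon}}),\qquad \Pr(|r_n^\circ|>n^{1/2-\epsilon})=O(e^{-cn^{1-2\epsilon}})$$
*for some $c>0$, and whose density satisfies*
$$f_n(\sqrt n\,r)=(2\pi)^{-l/2}e^{-nJ(r)}\{a(r,1/n)+O(n^{-A})\}\tag{2.5}$$
*uniformly for $|r|\le n^{-\epsilon}$. Here $J$ and $a$ are polynomials not depending on $n$, with $J(r)=|r|^2/2+O(|r|^3)$ and $a(0,0)=1$. In particular, $r_n$ has Edgeworth expansions of every order, uniformly over convex sets.*

Let $G$ be the $\chi^2_l$ distribution function and $\bar G=1-G$.

**Theorem 2.2.** *Assume (C1)–(C3).*

*(a) (Partial likelihood) Under (2.1), for every $\epsilon>0$ and uniformly for $0\le s\le n^{1-\epsilon}$,*
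$$\frac{\Pr(\phi_0>s)}{\bar G(s)}=1+O\Big(\frac{1+s}n\Big),\qquad \frac{\Pr(\tilde\phi_0>s)}{\bar G(s)}=1+O\Big(\frac{(1+s)^2}{n^2}\Big).$$

*(b) (Reweighted EL) Whether or not (2.1) holds, for fixed $k\ge2$ and uniformly for $0\le s\le n^{(2k-1)/(2k+1)}$,*
$$\frac{\Pr(\tilde\phi_k>s)}{\bar G(s)}=1+O\Big(\frac{(1+s)^2}{n^2}+\frac{s^{k+1}}{n^k}+\frac{s^{2k+1}}{n^{2k-1}}\Big).$$

*In both cases $\sup_s|\Pr(\tilde\phi_k\le s)-G(s)|=O(n^{-2})$.*

The remaining case $k=1$ is governed by the quartic form
$$K(v)=\int_0^1m_v(t)^2S(t)\,dH(t),\tag{2.6}$$
where
$$m_v(t)=\frac1{S(t)}P\Big[Y(t)e^{2x^\top\beta_0}\,v^\top\{x-\mu(t)\}\int_0^tv^\top\{x-\mu(u)\}\,dH(u)\Big].$$
Let the columns of $B$ be a $\Sigma$-orthonormal basis of the $\Sigma$-orthogonal complement of $\mathcal B_0-\beta_0$ in $\mathcal B_1-\beta_0$. Let $K_-$, $\bar K$ and $K_+$ be the minimum, mean and maximum of $K(Bu)$ over the unit sphere in $\mathbb R^l$.

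**Theorem 2.3.** *Assume (C1)–(C3) and (2.1). Then $K(v)>0$ for every $v\ne0$, and the bias-corrected EL ratio has the following properties.*

*(a) (No Bartlett correction) Uniformly in $s>0$,*
$$\Pr(\phi_1\le s)=G(s)+n^{-1}sG'(s)\{\bar K(s-l-2)-b_1\}+O(n^{-2}).\tag{2.7}$$
*The same holds for $\tilde\phi_1$ with $b_1$ replaced by zero. For any constants $c_n>0$,*
$$\liminf_{n\to\infty}\ n\sup_s|\Pr(\phi_1/c_n\le s)-G(s)|>0.$$

*(b) (Light upper tail) If $s_n\to\infty$ and $s_n\le n^{1-\epsilon}$ for some $\epsilon>0$, then*
$$K_-+o(1)\le-\frac{2n}{s_n^2}\log\frac{\Pr(\phi_1>s_n)}{\bar G(s_n)}\le K_++o(1).$$
*Within this range, the ratio of the two tails tends to one if and only if $s_n=o(\sqrt n)$.*

## 3 Applications

### 3.1 Variable selection

Consider the information criterion that adds $s_n$ per predictor to $2n\min\Phi_k$. It prefers the true model with one given inactive predictor added to the true model itself exactly when the corresponding $\phi_k$ exceeds $s_n$. Here $l=1$, so $K_-=\bar K=K_+$. Theorems 2.2(a) and 2.3(b) give the following comparison.

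**Corollary 3.1.** *Assume (C1)–(C3) and (2.1). If $l=1$, $s_n\to\infty$ and $s_n\le n^{1-\epsilon}$ for some $\epsilon>0$, then*
$$\frac{\Pr(\phi_1>s_n)}{\Pr(\phi_0>s_n)}=\exp\Big\{-(\bar K+o(1))\frac{s_n^2}{2n}\Big\},\qquad\bar K>0.$$

For all large $n$, the bias-corrected EL therefore makes this false selection less often. The direction agrees with the simulations of Wang *et al.* (2019), and the cause is conservative calibration. For BIC, where $s_n=\log n$, the relative difference is only of order $(\log n)^2/n$. We do not claim that it accounts for the size of the differences they report.

The next result concerns the penalized ratio in their Theorem 2.3. Let $\mathcal S$ be the support of $\beta_0$, and let $L_0$ be an $l\times p$ matrix of rank $l$ whose columns outside $\mathcal S$ vanish. Let $\phi_k^{\rm pen}$ be the statistic (2.3) for testing $L_0\beta=L_0\beta_0$ within $\mathbb R^p$, with $\sum_jp_{\gamma_n}(|\beta_j|)$ added to $\Phi_k$. Here $p_\gamma$ is the SCAD penalty of Fan and Li (2001).

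**Corollary 3.2.** *Assume (C1)–(C3), and also (2.1) if $k=0$. Let $\gamma_n\to0$ and $n\gamma_n^2/\log n\to\infty$. For every $A$, with probability $1-O(n^{-A})$, $\phi_k^{\rm pen}$ equals the statistic $\phi_k$ for*
$$\mathcal B_1=\{\beta:\beta_j=0,\ j\notin\mathcal S\},\qquad\mathcal B_0=\{\beta\in\mathcal B_1:L_0\beta=L_0\beta_0\},$$
*and the selected model is $\mathcal S$. Hence, with $\hat b_k$ computed on the selected model, the $O(n^{-2})$ bound of Theorem 2.2 holds for the penalized statistics with $k\ne1$. Under (2.1), Theorem 2.3(a) holds for $\phi_1^{\rm pen}$.*

### 3.2 The two-sample problem

Let $x=\pm1$ with equal probabilities, assume (2.1) with $\beta_0=0$, and let $C=1$. Write $H_1=H(1)$. Then $\mu=0$, $S=e^{-H}$, $m_v=v^2H$ and $I=1-e^{-H_1}$. For testing $\beta=0$,
$$\bar K=\frac{2-e^{-H_1}(H_1^2+2H_1+2)}{(1-e^{-H_1})^2}.$$
This constant tends to $2$ as the censored fraction tends to zero, so censoring is not the source of the defect. The proof shows that it comes from holding the risk-set means fixed while the EL weights change.

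## 4 Discussions

Under proportional hazards, the partial likelihood ratio has the higher-order accuracy usually sought from EL, and the bias-corrected EL ratio does not. Reweighting removes the difference. It also gives $O(n^{-2})$ coverage error for the least false parameter when proportional hazards fails, a setting in which the partial likelihood ratio need not have a chi-square limit.

The results are asymptotic and concern local optima. They do not cover diverging dimension, unbounded or time-dependent covariates, or follow-up until the risk set is exhausted. The finite-sample behavior of (2.4) has not been examined here.

## A Appendix: Proofs of Theorems

Below, $c$ denotes a positive constant that may change, $\|\cdot\|$ is total variation norm, and $\mathrm{KL}(Q\|Q')=Q\log(dQ/dQ')$. We write $O(n^{-\infty})$ for a quantity that is $O(n^{-A})$ for every $A$. Let $P_x$ be the law of $x$ and $\mathcal X$ its support.

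All statistics are invariant under increasing changes of time, so we take $h_0$ constant. By (C2) and (C3), there is $c_0>0$ such that
$$P(dx,dz,\delta=1)\ge c_0\,P_x(dx)\,dz,\qquad \Pr(z=1\mid x)\ge c_0.\tag{A-1}$$
Thus $\ell(P,\cdot)$ has negative definite Hessian. For $u\neq0$,
$$\ell(P,su)/s\to P[\delta(u^\top x-\max_{\mathcal X}u^\top x)]<0\qquad(s\to\infty),$$
so $\beta_0$ exists and is unique. Also $W(x,z,1)-W(x',z,1)=x-x'+O(z)$. Together with (A-1) and (C1), this shows that $\Omega$ is positive definite.

For fixed $\beta$, direct calculation gives
$$D(Q'',Q'):=U(Q'',\beta)-Q''W_{Q'}=-\int(\mu_{Q''}-\mu_{Q'})\,S_{Q''}\,d(H_{Q''}-H_{Q'}).\tag{A-2}$$
Hence $D(Q'',Q')=O(\|Q''-Q'\|^2)$ near $P$, and $W_Q$ is the derivative of $U$ in $Q$.

### A.1 Proof of Theorem 2.1

We approximate $r_n$ by a V-statistic, expand its cumulant generating function, and bound its transform at high frequencies.

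A *rank kernel* is a finite linear combination of products of bounded measurable functions of $(x_i,\delta_i)$, indicators $\mathbb I(z_i\ge z_j)$, and integer powers of $S(z_i)$. A *V-functional* is a map $Q\mapsto\int h\,dQ^{\otimes j}$ with a rank kernel $h$. V-functionals form an algebra.

Let $Q$ range over complex measures with mass one and $\|Q\|<2$. Let $\vartheta$ be a finite-dimensional complex parameter, and call $(P,\vartheta_0)$ the base point. A *gauge* is a function
$$\rho(Q,\vartheta)=\sup_t|S_Q(\beta_0,t)-S(t)|+|\vartheta-\vartheta_0|+\sum_i|V_i(Q)-V_i(P)|,$$
with finitely many V-functionals $V_i$. It is Lipschitz in $(Q,\vartheta)$. At $\vartheta_0$ we have $E\rho(P_n)=O(n^{-1/2})$, so the bounded differences inequality gives
$$\Pr\{\rho(P_n)>s\}=O(e^{-cns^2}).\tag{A-3}$$

Call $F(Q,\vartheta)$ *regular* if it has two properties.

1. For some gauge, $F$ is bounded on $\{\rho<c\}$ and holomorphic there along finite-dimensional affine subspaces.
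2. For every $q$, there are a gauge $\rho$ and a polynomial $F^{[q]}$ in $\vartheta$, with V-functional coefficients, such that $F=F^{[q]}+O(\rho^q)$ for small $\rho$.

After enlarging the gauge, a regular function is within $O(\rho)$ of its base value.

**Lemma A.1.** *Regularity is preserved by composition with holomorphic functions, by substituting for $\vartheta$ a regular function with base value $\vartheta_0$, by differentiation in $\vartheta$, and by weighted averaging along segments in $\vartheta$. Suppose that $F(Q,\vartheta,\lambda)$ is regular and vanishes at the base point $(P,\vartheta_0,0)$, with an invertible Jacobian $F_\lambda$ there. Then its local root $\lambda(Q,\vartheta)$ is regular.*

*Proof.* Composition follows from Taylor's formula. Substitution and averaging can be applied directly to $F^{[q]}$. For differentiation, apply Cauchy's estimate to $F-F^{[q+1]}$ on a disc of radius $\rho$, or on arbitrarily small discs if $\rho=0$.

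The map $\lambda\mapsto\lambda-F_\lambda^{-1}F$ is a contraction on a fixed small ball. It preserves a ball of radius $O(\rho)$, on which its Lipschitz constant is $O(\rho)$. Its iterates from zero are regular and converge uniformly, with error $O(\rho^q)$ after $q$ steps. □

**Lemma A.2.** *There is a regular matrix $L(Q)$ such that*
$$R(Q)=L(Q)\,U(Q,\beta_0)\tag{A-4}$$
*satisfies $R^\top R=2\Psi_k$. The influence function $\psi=L(P)W=B^\top I\Omega^{-1}W$ has identity covariance. The functional $\Sigma^{1/2}\{\hat\beta(Q)-\beta_0\}$ also has the form (A-4), with an influence function of identity covariance. Finally, for every $q$ there are a gauge and a V-functional $b^{[q]}$ such that $b^{[q]}(P)=b_k$ and $\hat b_k=b^{[q]}(P_n)+O(\rho^q)$ for small $\rho=\rho(P_n)$.*

*Proof.* First regard $\vartheta=(\beta,\lambda_1,\ldots,\lambda_k)$ as free. Each risk-set denominator in (2.2) equals $S(t)+O(\rho)$, uniformly in $t$. Expand its reciprocal about $S(t)$, and expand the exponentials and the weights $(1+\lambda_j^\top W_{Q_{j-1}})^{-1}$. By induction on $j$, the residual $W_{Q_j}$ at a point $o$ is uniformly within $O(\rho^q)$ of a polynomial in $\vartheta$. Its coefficients are integrals, against products of $Q$, of rank kernels with first argument $o$.

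Consequently $U$, $\ell(Q,\beta)-\ell(Q,\beta_0)$, $Q_jW_{Q_{j-1}}$ and $Q\log(1+\lambda_k^\top W_{Q_{k-1}})$ are regular. The Jacobian of (2.2) in the multipliers is block triangular, with diagonal blocks $-\Omega$ at the base point. By Lemma A.1, $\hat\beta(Q)$, the multipliers and $\Phi_k$ are regular.

The multipliers vanish at $\beta=\hat\beta(Q)$, and $\Phi_k=O(|\beta-\hat\beta(Q)|^2)$. By (A-2), $PW_{Q_{j-1}}=U(P,\beta)+O(|\beta-\beta_0|^2)$ when $Q=P$. Thus the Hessian of $\Phi_k$ at the base point is $\Sigma$; for $k=0$ this uses (2.1). It follows that the minimizers $\beta^{(0)}$ and $\beta^{(1)}$ on $\mathcal B_0$ and $\mathcal B_1$ are regular.

Let $B_0$ be a basis of $\mathcal B_0-\beta_0$, and put $B_1=(B_0,B)$ and $\Delta=\beta^{(1)}-\beta^{(0)}$. The first-order conditions and Taylor's formula give
$$B_1^\top A_1\{\beta^{(1)}-\hat\beta(Q)\}=0,\qquad B_0^\top A_2\Delta=0,\qquad 2\Psi_k=\Delta^\top A_3\Delta.$$
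Each $A_i$ is a weighted average of Hessians along a segment, and so is regular with base value $\Sigma$.

Write $\Delta=B_0u+Bv$, so that $v=B^\top\Sigma(\beta^{(1)}-\beta_0)$. The second equation expresses $u$ as a regular matrix, with base value zero, times $v$. Hence $2\Psi_k=v^\top A_4v$, where $A_4$ is regular and symmetric and equals the identity at the base point. Define $R=A_4^{1/2}v$.

By the first equation, $v$ is a regular matrix with base value $B^\top\Sigma$, times $\hat\beta(Q)-\beta_0$. By the mean value formula, $\hat\beta(Q)-\beta_0$ is a regular matrix with base value $I^{-1}$, times $U(Q,\beta_0)$. This proves (A-4) for both functionals.

Finally, Cauchy's estimate shows that replacing $\Psi_k$ by $\Psi_k^{[q+4]}$ in (2.4) causes an error $O(\rho^q)$. The resulting expression is a V-functional, because identifying arguments of a rank kernel gives a rank kernel. □

The signed root is $r_n=\sqrt nR(P_n)$, multiplied by $(1+\hat b_k/n)^{-1/2}$ for the corrected statistic. When $\rho(P_n)\le n^{-\epsilon/2}$ and $n$ is large, the minimizers above are those in (2.3), by local strict convexity.

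Fix $q$ large in terms of $A$ and $\epsilon$. Take real parts of the approximating kernels and put $V=L^{[q]}U^{[q]}$, where $U=U(\cdot,\beta_0)$. Expanding the Bartlett factor, if present, gives a statistic
$$V_n=V(P_n)+\sum_{j=1}^qn^{-j}V_j(P_n)$$
with V-functionals $V_j$, such that
$$|r_n-\sqrt nV_n|\le n^{-A}/2\qquad\text{when }\rho(P_n)\le n^{-\epsilon/2}.\tag{A-5}$$
Also $V(Q)=R(Q)+O(\|Q-P\|^q)$ for probability measures $Q$ near $P$.

**Lemma A.3.** *The functions $\Lambda_n(\theta)=n^{-1}\log Ee^{n\theta^\top V_n}$ are holomorphic and uniformly bounded on a fixed complex ball about zero. Their Taylor coefficients are polynomials in $1/n$. For small real $\theta$,*
$$\Lambda_\infty(\theta):=\lim_n\Lambda_n(\theta)=\max_Q\{\theta^\top V(Q)-\mathrm{KL}(Q\|P)\}.\tag{A-6}$$
*The maximum over probability measures is attained at some $Q_\theta$ with $dQ_\theta/dP=1+\theta^\top\psi+O(|\theta|^2)$ in supremum norm.*

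*Proof.* We use Theorem 9.1.7 of Féray *et al.* (2016). It states that if $N_0$ random variables bounded by $A_0$ have a dependency graph of maximal degree less than $D_0$, then the $j$th cumulant of their sum is at most $2^{j-1}j^{j-2}N_0D_0^{j-1}A_0^j$ in absolute value.

The summands of a V-statistic are indexed by tuples. Joining tuples that share an index gives a dependency graph, and hence
$$|\mathrm{cum}_j(nu^\top V_n)|\le n\,c^{-j}j!\qquad(|u|=1).\tag{A-7}$$
Polarization extends the bound to joint cumulants, which proves the first assertion. Moments of $V_n$ are polynomials in $1/n$. Each Taylor coefficient of $\Lambda_n$ is therefore a bounded Laurent polynomial in $n$, and so is a polynomial in $1/n$.

The influence function $\dot V_Q$ of $V$ is bounded and Lipschitz in $Q$. For small $\theta$, the contraction principle gives a probability measure with
$$dQ_\theta/dP\propto\exp(\theta^\top\dot V_{Q_\theta}),$$
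and this density has the stated expansion. Let $\Gamma(Q)$ be the expression maximized in (A-6), and put $\mathcal R(Q)=V(Q)-V(Q_\theta)-(Q-Q_\theta)\dot V_{Q_\theta}$. Since $\mathcal R(Q)=O(\|Q-Q_\theta\|^2)$, Pinsker's inequality gives
$$\Gamma(Q)-\Gamma(Q_\theta)=\theta^\top\mathcal R(Q)-\mathrm{KL}(Q\|Q_\theta)\le0.$$
A change of measure gives
$$Ee^{n\theta^\top V(P_n)}=e^{n\Gamma(Q_\theta)}E_{Q_\theta}e^{n\theta^\top\mathcal R(P_n)}.$$
Under $Q_\theta$, the V-statistic $\mathcal R(P_n)$ has no constant or linear part. Hence each cumulant of $n\mathcal R(P_n)$ is bounded in $n$. These cumulants also obey (A-7), uniformly in $\theta$. By dominated convergence in the cumulant series, the last expectation is $e^{o(n)}$. The terms $V_j$ contribute only a bounded factor. □

**Lemma A.4.** *Fix $c_1>0$. Uniformly for real $\theta=O(n^{-\epsilon})$ and $c_1\sqrt n\le|t|\le n^{A+2}$,*
$$\big|E\exp\{n\theta^\top V_n+\mathrm i\sqrt n\,t^\top V_n\}\big|=O(n^{-\infty})\,Ee^{n\theta^\top V_n}.$$

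*Proof.* We find observations whose times can be reflected independently, and show that a suitable mixed difference of $V_n$ under these reflections has a prescribed size.

*Step 1: scales.* Put $\alpha=\epsilon/30$. Choose the integer $d$ for which $\tau=|t|n^{1/2-d}$ lies in $[n^{-4\alpha},n^{1-4\alpha})$. Then $1\le d\le A+3$. Set
$$w=1/\lceil n^\alpha\max(1,\tau)\rceil,\qquad \varsigma=\tau w,\qquad m=\lceil\varsigma^{-2}\rceil,\qquad \nu=\lceil\log^2n\rceil.$$
Considering $\tau\ge1$ and $\tau<1$ separately gives
$$w,\varsigma\le n^{-\alpha},\qquad nw\ge n^{3\alpha}/2,\qquad m=O(n^{10\alpha}),\qquad m=o(nw).$$

*Step 2: reflections.* By (A-1), we may generate the sample so that each observation is, with probability $c_0$, a *free* observation. A free observation has $\delta=1$, $x\sim P_x$, and an independent uniform time.

Partition $[0,1]$ into windows of length $w$. The *offset* of an observation is its distance from the center of its window, and its *sign* is the side on which it lies. Let $\mathcal F_0$ contain all information except the signs of the free observations. Given $\mathcal F_0$, these signs are independent and fair. Almost surely, the offset of a free observation differs from all other offsets.

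Fix a large integer $\kappa$. Divide the range of offsets into $3\kappa$ equal bands. Cover $\mathcal X$ by finitely many balls of radius $1/\kappa$ centered in $\mathcal X$. Call a window *good* if:

1. it contains at most $4nw$ observations and has $P$-probability at most $4w$;
2. each band contains at least half the expected number of free observations, both in total and with covariate in each ball.

At least half of the windows satisfy the first condition. If more than a quarter fail the second, then a fixed positive fraction fail for the same band and the same covariate set. For a specified collection of that many windows, this has probability at most $e^{-cn}$, by Chernoff's bound for their total count. There are at most $2^{1/w}=e^{o(n)}$ collections. Thus, outside an event of probability $O(e^{-cn})$, we can select $\nu$ good windows, and also $P_n(z=1)\ge c_0/2$.

*Step 3: choice of switches.* Let $e$ be the unit vector along $L(P)^\top t$, and note that $|L(P)^\top t|\asymp|t|$. Put
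$$\sigma(x)=e^{x^\top\beta_0}(1,x^\top)^\top,\qquad f(s_0,s_1)=e^\top s_1/s_0,\qquad \mathbf s(u)=P_n[\sigma(x)Y(u)].$$
Then
$$e^\top U(P_n,\beta_0)=n^{-1}\sum_i\delta_i\{e^\top x_i-f(\mathbf s(z_i))\}.\tag{A-8}$$

Fix a selected window and let $\mathbf s$ be the value of $\mathbf s(\cdot)$ at its left end. Let $x^+$ and $x^-$ maximize and minimize $e^\top x$ on $\mathcal X$. We have
$$f'(\mathbf s)[\sigma(x)]=e^{x^\top\beta_0}\{e^\top x-f(\mathbf s)\}/s_0,$$
and $f(\mathbf s)$ lies between $e^\top x^-$ and $e^\top x^+$. By (C1), $f'(\mathbf s)[\sigma(x^+)-\sigma(x^-)]\ge c$.

Since $f$ is homogeneous of degree zero,
$$f^{(d)}(\mathbf s)[\,\cdot\,,\mathbf s,\ldots,\mathbf s]=(-1)^{d-1}(d-1)!\,f'(\mathbf s)[\,\cdot\,].$$
Moreover, $\mathbf s$ is a nonnegative combination of the $\sigma(x_i)$ with total weight at most one. Hence there are observed covariates $x^{(2)},\ldots,x^{(d)}$ for which the linear form $\chi=f^{(d)}(\mathbf s)[\,\cdot\,,\sigma(x^{(2)}),\ldots,\sigma(x^{(d)})]$ satisfies
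$$|\chi(\sigma(x^+)-\sigma(x^-))|\ge c_2.$$
The constant $c_2>0$ does not depend on $\kappa$.

In the outermost band, choose distinct free observations $i_2,\ldots,i_d$ with covariates within $2/\kappa$ of $x^{(2)},\ldots,x^{(d)}$. These are the *outer switches*; there are none if $d=1$.

Among the middle $\kappa$ bands, choose one with at most $4nw/\kappa$ observations. Consider the observations of the window whose offsets lie below this band. Let $n_0$ be their number of failures and $\Xi$ the sum of their vectors $\sigma(x_i)$. Since $n_0\ge c_0nw/6$, one choice of $x^*\in\{x^+,x^-\}$ gives
$$|\chi(n_0\sigma(x^*)-\Xi)|\ge c_0c_2nw/12.$$
Choose $m$ free observations in this band with covariates within $2/\kappa$ of $x^*$. These are the *inner switches*. They exist because $m=o(nw)$. All choices depend only on $\mathcal F_0$ and $t$.

For a set $\mathcal A$ of switches, let $\Delta_{\mathcal A}$ denote the mixed difference in their signs. Let $\mathcal A=\{i,i_2,\ldots,i_d\}$, with $i$ an inner switch of the same window. Moving $i$ from left to right affects (A-8) in two ways:

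- For each failure in the window with smaller offset, the argument of $f$ gains $\sigma(x_i)/n$.
- In the term of $i$ itself, the argument loses $n^{-1}\sum_j\sigma(x_j)$, summed over the observations in the window with smaller offset.

Moving $i_j$ from left to right adds $\sigma(x_{i_j})/n$ to all of these arguments. Every argument is within $O(w)$ of $\mathbf s$. Therefore
$$-n^{d+1}\Delta_{\mathcal A}e^\top U=\chi(n_0\sigma(x^*)-\Xi)+O\{nw(w+1/\kappa)\},$$
with a constant independent of $\kappa$. Fixing $\kappa$ large gives, whatever the other signs are,
$$|\Delta_{\mathcal A}e^\top U|\asymp n^{-d}w.\tag{A-9}$$
If instead $\mathcal A$ meets two windows, then $\Delta_{\mathcal A}U=0$, since each term of (A-8) depends only on the signs in its own window.

*Step 4: differences of $V_n$.* For every V-functional $F$ and nonempty set $\mathcal A$ of switches,
$$\Delta_{\mathcal A}F(P_n)=O(n^{-|\mathcal A|}w).\tag{A-10}$$
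Indeed, only tuples containing all of $\mathcal A$ contribute, and they form a fraction $O(n^{-|\mathcal A|})$ of all tuples. Take a window that meets $\mathcal A$, and let $i$ be the member of $\mathcal A$ with the smallest offset there. A fraction $O(w)$ of the contributing tuples contain an observation of that window outside $\mathcal A$. In every other tuple, reflecting $i$ preserves all order relations and changes $S(z_i)$ by $O(w)$. This proves (A-10).

Let $\mathcal F$ contain everything except the signs of the switches. Restrict further to the event in $\mathcal F$ that $\rho(P_n)\le n^{-\epsilon/2}$ for at least one assignment of these signs. Then $\rho(P_n)\le2n^{-\epsilon/2}$ for all assignments.

By (A-3), the events excluded so far have probability $O(e^{-cn^{1-\epsilon}})$. Lemma A.3 gives $Ee^{2n\theta^\top V_n}\le\exp\{O(n^{1-2\epsilon})\}$, and Jensen's inequality gives $Ee^{n\theta^\top V_n}\ge c$. By Cauchy–Schwarz, the excluded events are negligible.

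On the remaining event, $L^{[q]}-L(P)$ and $U^{[q]}$ are $O(n^{-\epsilon/2})$, and $U^{[q]}-U=O(n^{-d-2})$ for $q$ large. Apply the product rule for differences to $L^{[q]}U^{[q]}$ and use (A-10). For $|\mathcal A|=d$ this gives
$$\Delta_{\mathcal A}V_n=L(P)\Delta_{\mathcal A}U+O(n^{-d-\alpha}w).\tag{A-11}$$

*Step 5: symmetrization.* Work conditionally on $\mathcal F$. Let $\xi_1$ collect the $m\nu$ inner signs. For $j\ge2$, let $\xi_j$ collect the signs of the switches $i_j$ in the $\nu$ windows. Let $V_n^0$ be the value of $V_n$ at one fixed assignment, and put
$$Z(\xi_1,\ldots,\xi_d)=\exp\{n\theta^\top(V_n-V_n^0)+\mathrm i\sqrt n\,t^\top V_n\}.$$
The real part of the exponent is $O(|\theta|m\nu)=O(n^{-\alpha})$. It therefore suffices to prove that $EZ=O(n^{-\infty})$.

Take independent copies $\xi_j^0,\xi_j^1$ for $j\ge2$, and let $\mathcal C$ denote complex conjugation. Applying Cauchy–Schwarz $d-1$ times gives
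$$|EZ|^{2^{d-1}}\le E\prod_{\iota\in\{0,1\}^{d-1}}\mathcal C^{|\iota|}Z(\xi_1,\xi_2^{\iota_2},\ldots,\xi_d^{\iota_d})=Ee^{\Theta_0+\mathrm i\Theta}.$$
Here $\Theta_0=O(n^{-\alpha})$ is the sum of the real parts. By telescoping, $\Theta$ is a sum of at most $\nu^{d-1}$ terms $\pm\sqrt n\,t^\top\Delta_{\mathcal A}V_n$. There is one term for each choice of a switch from each outer group at which the two copies differ.

Call a window *active* if the copies differ at all its outer switches. With probability at least $1-e^{-c\nu}$, there are at least $2^{-d}\nu$ active windows. Fix such values of the outer signs. Equations (A-9)–(A-11) give
$$|\Delta_i\Theta|\asymp\varsigma\quad\text{for inner switches $i$ in active windows},\qquad \Delta_i\Delta_{i'}\Theta=O(\nu^{d-1}/n)$$
for any two distinct inner switches $i,i'$.

As a function of the inner signs, it follows that
$$\Theta_0+\mathrm i\Theta=\mathrm i\,a_0+\mathrm i\sum_ia_i\xi_{1i}+\Upsilon.$$
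The $a_i$ are real, $|a_i|\asymp\varsigma$ in active windows, and $\Upsilon=O(n^{-\alpha}+m^2\nu^{d+1}/n)=O(n^{-\alpha})$. Each summand of $V_n$ involves boundedly many signs, so $\Upsilon$ is a polynomial of bounded degree.

For any $A'$, replace $e^\Upsilon$ by a Taylor polynomial with error $O(n^{-A'})$. This polynomial is bounded and has bounded degree in the signs. It is thus a sum of $n^{O(1)}$ multilinear monomials with bounded coefficients. The mean of one monomial times $\exp(\mathrm i\sum_ia_i\xi_{1i})$ is bounded by the product of $|\cos a_i|$ over the signs absent from that monomial. This product is $O(e^{-c\varsigma^2m\nu})=O(e^{-c\log^2n})$. Since $A'$ is arbitrary, the lemma follows. □

*Proof of Theorem 2.1.* Let $r_n^\circ=\sqrt nV_n+n^{-A-1}\zeta$, with $\zeta$ an independent standard normal vector. The two probability bounds follow from (A-3) and (A-5).

Put $\eta=1/n$. By Lemma A.3, $\Lambda_n(\theta)=\Lambda(\theta,\eta)+O(|\theta|^{q+1})$ for a polynomial $\Lambda$. It satisfies $\Lambda(0,\eta)=0$ and $\Lambda(\theta,0)=|\theta|^2/2+O(|\theta|^3)$. The equation $\nabla_\theta\Lambda(\theta,\eta)=r$ has an analytic solution $\theta(r,\eta)=O(|r|+\eta)$. With this $\theta$ and $u=\sqrt n\theta+\mathrm it$, Fourier inversion gives
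$$f_n(\sqrt nr)=(2\pi)^{-l}\int Ee^{\sqrt n\,u^\top V_n}\exp\{u^\top u/(2n^{2A+2})-\sqrt n\,u^\top r\}\,dt.$$

Relative to $\exp\{n\Lambda_n(\theta)-n\theta^\top r\}$, the region $|t|>\log n$ contributes $O(n^{-\infty})$:

- For $|t|>n^{A+2}$, use the Gaussian factor.
- For $c_1\sqrt n\le|t|\le n^{A+2}$, use Lemma A.4.
- For $|t|\le c_1\sqrt n$ with $c_1$ small, Taylor's formula gives $\mathrm{Re}\,n\Lambda_n(\theta+\mathrm it/\sqrt n)\le n\Lambda_n(\theta)-|t|^2/4$.

For $|t|\le\log n$ we may replace $\Lambda_n$ by $\Lambda$ and omit the Gaussian factor, with relative error $O(n^{-A-1})$. The integrand becomes
$$e^{-nJ(r,\eta)}\exp\Big\{-\tfrac12t^\top\Lambda''t+\sum_{j\ge3}\frac{n^{1-j/2}}{j!}\Lambda^{(j)}[\mathrm it,\ldots,\mathrm it]\Big\},$$
where $J(r,\eta)=\theta^\top r-\Lambda(\theta,\eta)$. Expand in $n^{-1/2}$ and integrate against the Gaussian term. Odd powers integrate to zero, and the other coefficients are analytic in $(r,\eta)$.

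The function $\{J(r,\eta)-J(r,0)\}/\eta$ is analytic and vanishes at the origin, so it can be absorbed in the amplitude. Replacing $J(r,0)$ and the amplitude by their Taylor polynomials of degree $q$ gives (2.5). Note that $J$ agrees through degree $q$ with the local Legendre transform of $\Lambda_\infty$.

The Edgeworth expansions follow by expanding (2.5) for $\sqrt n|r|\le\log n$. In the range of (2.5), $f_n(y)=O(e^{-|y|^2/4})$. Hence the $n^{-A}$-neighborhood of the boundary of any convex set has probability $O(n^{-A})$, and $r_n^\circ$ may be replaced by $r_n$. □

### A.2 Proof of Theorem 2.2

We now identify $J$. Consider $Q=(1+g)P$, with $g$ bounded and $Pg=0$, and put $\omega=\|g\|_\infty+|\beta-\beta_0|$. Smoothness refers to the supremum norm on densities. By the implicit function theorem, $\Phi_k$, $\Psi_k$ and $R$ are smooth for small $\omega$.

Call a smooth criterion $\Phi^*(Q,\beta)\ge0$ *exact* if it has the following properties.

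- **(E1)** $\Phi^*=\frac12U^\top\Omega^{-1}U+O(\omega^3)$.
- **(E2)** $\Phi^*(Q,\beta_0)\le\mathrm{KL}(Q\|P)$.
- **(E3)** There is a smooth family $Q^\beta$ with $\Phi^*(Q^\beta,\beta)=0$, $\Phi^*(Q^\beta,\beta_0)=\mathrm{KL}(Q^\beta\|P)$, and
$$dQ^\beta/dP=1+(\beta-\beta_0)^\top I\Omega^{-1}W+O(|\beta-\beta_0|^2).$$

Define $\Psi^*$ from $\Phi^*$ as in (2.3), and put $\mathcal E=\Psi^*-\Psi_k$.

**Lemma A.5.** *If $\Phi^*$ is exact and $\Phi^*-\Phi_k=O(\omega^j)$, where $3\le j\le q$, then $\mathcal E(Q)=O(\|g\|_\infty^j)$ and*
$$J(r)=|r|^2/2+\mathcal E\{(1+r^\top\psi)P\}+O(|r|^{j+1}).$$

*Proof.* All the minimizers are $\beta_0+O(\|g\|_\infty)$, which gives the bound on $\mathcal E$. By (E2) and nonnegativity, $\Psi^*(Q)\le\mathrm{KL}(Q\|P)$. Since $\Psi^*=|R|^2/2+\mathcal E$, equation (A-6) gives
$$\Lambda_\infty(\theta)\le|\theta|^2/2-\mathcal E(Q_\theta)+O(|\theta|^{q+1}).$$

By (E1) and (E3), the minimizer of $\Phi^*(Q^\beta,\cdot)$ on $\mathcal B_0$ is the $\Sigma$-orthogonal projection of $\beta$, up to $O(|\beta-\beta_0|^2)$. The points $\beta\in\mathcal B_1$ for which this minimizer equals $\beta_0$ therefore form an $l$-dimensional surface tangent to the span of $B$. On this surface $\Psi^*(Q^\beta)=\mathrm{KL}(Q^\beta\|P)$.

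Also $R(Q^\beta)=B^\top\Sigma(\beta-\beta_0)+O(|\beta-\beta_0|^2)$. Hence the surface provides a measure $Q'_\theta$ with $R(Q'_\theta)=\theta$ and density $1+\theta^\top\psi+O(|\theta|^2)$. Using it in (A-6) gives
$$\Lambda_\infty(\theta)\ge|\theta|^2/2-\mathcal E(Q'_\theta)+O(|\theta|^{q+1}).$$

Because $\mathcal E$ is smooth, its derivative is $O(\|g\|_\infty^{j-1})$. Both $\mathcal E(Q_\theta)$ and $\mathcal E(Q'_\theta)$ thus equal $\mathcal E\{(1+\theta^\top\psi)P\}+O(|\theta|^{j+1})$. Taking the Legendre transform completes the proof. □

**Lemma A.6.** *(a) Under (2.1), $\Phi_0$ is exact. (b) With or without (2.1), there is an exact $\Phi^*$ such that $\Phi^*-\Phi_k=O(\omega^{2k+1})$ for every $k\ge1$.*

*Proof.* (a) Property (E1) follows from Taylor's formula and $\Omega=I$. For a function $\pi(t)$ uniformly close to one, let $P_{\beta,\pi}$ have hazard $\pi h_0e^{x^\top\beta}$ and the original law of $(x,C)$. Then
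$$\log\frac{dP_{\beta,\pi}}{dP}=\delta\{x^\top(\beta-\beta_0)+\log\pi(z)\}-\int_0^z(\pi e^{x^\top\beta}-e^{x^\top\beta_0})\,dH.$$
If $\pi=S_Q(\beta_0,\cdot)/S_Q(\beta,\cdot)$, the integral has $Q$-mean zero. Consequently
$$\mathrm{KL}(Q\|P)-\ell(Q,\beta)+\ell(Q,\beta_0)=\mathrm{KL}(Q\|P_{\beta,\pi})\ge0,\tag{A-12}$$
which gives (E2).

Now solve $\pi=S_Q(\beta_0,\cdot)/S_Q(\beta,\cdot)$ with $Q=P_{\beta,\pi}$. At $\beta_0$ the right side is one for every $\pi$. The implicit function theorem therefore gives a smooth solution
$$\pi=1-(\beta-\beta_0)^\top\mu+O(|\beta-\beta_0|^2).$$
The resulting law $Q^\beta$ has the density required in (E3). It is a Cox law, so $\hat\beta(Q^\beta)=\beta$, and it gives equality in (A-12). This proves (E3).

(b) Define $Q^*$ and $\lambda$ by
$$dQ^*=dQ/(1+\lambda^\top W_{Q^*}),\qquad U(Q^*,\beta)=0.\tag{A-13}$$
At the base point, the linearization in the density and the multiplier is $(\dot g,\dot\lambda)\mapsto(\dot g+\dot\lambda^\top W,\ P[\dot gW])$. It is invertible because $\Omega$ is. Thus (A-13) has a unique smooth local solution, with $\lambda=O(\omega)$. Since $Q^*W_{Q^*}=0$, the measure $Q^*$ has mass one. Put $\Phi^*=\mathrm{KL}(Q\|Q^*)$.

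The map $Q_{k-1}\mapsto Q_k$ is smooth and fixes $Q^*$. Its derivative vanishes at the base point, because $PW_{Q'}=-D(P,Q')=O(\|Q'-P\|^2)$ at $\beta_0$. Its Lipschitz constant on a neighborhood of size $O(\omega)$ is therefore $O(\omega)$. Hence
$$\|Q_k-Q^*\|=O(\omega^{k+1}).\tag{A-14}$$

Suppose that $d\tilde Q=dQ/(1+\tilde\lambda^\top W_{Q'})$ and that $Q''$ is a probability measure, all densities being close to one. The inequality $-\log y\ge1-y+c(y-1)^2$, valid near $y=1$, gives
$$\mathrm{KL}(Q\|Q'')-\mathrm{KL}(Q\|\tilde Q)\ge-\tilde\lambda^\top\{U(Q'',\beta)-D(Q'',Q')\}+c\|Q''-\tilde Q\|^2.\tag{A-15}$$
When $\tilde Q=Q'=Q^*$, the last term absorbs the term containing $D$. Thus
$$\Phi^*(Q,\beta)\le\mathrm{KL}(Q\|Q'')+\lambda^\top U(Q'',\beta).$$
Taking $Q''=P$ and $\beta=\beta_0$ proves (E2).

Next take $Q''=Q_k$ in this inequality, and take $(\tilde Q,Q',Q'')=(Q_k,Q_{k-1},Q^*)$ in (A-15). Since $\Phi_k=\mathrm{KL}(Q\|Q_k)$ and $U(Q_k,\beta)=D(Q_k,Q_{k-1})$, we obtain
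$$\lambda_k^\top D(Q^*,Q_{k-1})\le\Phi^*-\Phi_k\le\lambda^\top D(Q_k,Q_{k-1}).\tag{A-16}$$
By (A-14), both bounds are $O(\omega^{2k+1})$. Property (E1) holds for $\Phi_1$ by Taylor expansion, and hence holds for $\Phi^*$.

Finally, if $Q=(1+v^\top W)P$ and $\beta=\beta_0$, then $Q^*=P$ solves (A-13). Therefore
$$\Phi^*(Q,\beta_0)=\mathrm{KL}(Q\|P).\tag{A-17}$$
Solving $U(Q,\beta)=0$ for $v$ gives $v=\Omega^{-1}I(\beta-\beta_0)+O(|\beta-\beta_0|^2)$. This proves (E3). □

*Proof of Theorem 2.2.* In both parts, $s\le n^{1-\epsilon}$ for some $\epsilon\in(0,1)$. Apply Theorem 2.1 with $A=4$ and with $\epsilon/4$ in place of $\epsilon$. Its exceptional probabilities are $O(n^{-\infty})\bar G(s)$. Changing $\sqrt s$ by $n^{-4}$ changes $\bar G(s)$ by a relative amount $O(n^{-3})$. We may therefore work with $|r_n^\circ|^2$.

For $u\le n^{1-\epsilon/2}$, its density is $G'(u)$ times the mean, over the sphere $|r|^2=u/n$, of
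$$e^{-n\{J(r)-|r|^2/2\}}\{a(r,1/n)+O(n^{-4})\}.\tag{A-18}$$
Odd terms have mean zero. Hence, for some constants $\alpha_0$ and $\alpha_1$, the spherical mean of $a$ is
$$1+(\alpha_0+\alpha_1u)/n+O\{(1+u)^2/n^2\}.\tag{A-19}$$
The factor (A-18) is $O(e^{o(u)})$. Values $u>2s+\log^2n$ thus contribute $O(n^{-\infty})\bar G(s)$ to the tail.

For $k=0$, Lemmas A.5 and A.6 give $J(r)=|r|^2/2+O(|r|^{q+1})$. The density is then $G'(u)$ times (A-19).

For $k\ge2$, they show that $J(r)-|r|^2/2$ is a homogeneous polynomial of odd degree $2k+1$, plus $O(|r|^{2k+2})$. In the range of part (b), with $u\le2s+\log^2n$, the quantity $n|r|^{2k+1}$ is bounded. Averaging over $\pm r$ shows that the density is $G'(u)$ times (A-19), with the additional relative error
$$O(n|r|^{2k+2}+n^2|r|^{4k+2})=O(u^{k+1}/n^k+u^{2k+1}/n^{2k-1}).$$

It remains to find $\alpha_0$ and $\alpha_1$ after correction. Expand the V-functional $|V|^2/2$ in powers of $P_n-P$. Its derivatives at $P$ through order four are those of $\Psi_k$. The quadratic term has mean $l/(2n)$. By the definition of $b_k$, the cubic and quartic terms together have mean $lb_k/(2n^2)+O(n^{-3})$. Higher terms have mean $O(n^{-3})$.

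The same expansion gives $E[n|V(P_n)|^2\{b^{[q]}(P_n)-b_k\}]=O(n^{-1})$. Therefore
$$E|r_n^\circ|^2=\begin{cases}l+lb_k/n+O(n^{-2})&\text{for }\phi_k,\\ l+O(n^{-2})&\text{for }\tilde\phi_k.\end{cases}\tag{A-20}$$
Large values of $u$ contribute negligibly to this mean, since $V_n$ is bounded and the added noise is Gaussian.

For $\tilde\phi_k$, the total mass and (A-20) give
$$\alpha_0+l\alpha_1=0,\qquad\alpha_0+(l+2)\alpha_1=0.$$
Hence $\alpha_0=\alpha_1=0$. The relative error bounds now follow from
$$\int_s^\infty(1+u)^jG'(u)\,du=O\{(1+s)^j\bar G(s)\}.$$
They imply the uniform $O(n^{-2})$ bound for $s\le\log^2n$, and monotonicity covers larger $s$. □

### A.3 Proof of Theorem 2.3

As $t\downarrow0$,
$$S(t)m_v(t)/H(t)\to P\big[\mathbb I(z>0)e^{2x^\top\beta_0}\{v^\top(x-\mu(0+))\}^2\big].$$
For $v\ne0$ this limit is positive, by (C1) and (A-1). Hence $K(v)>0$.

Under (2.1), $dM=dN-Ye^{x^\top\beta_0}dH$ defines a martingale, and $W=\int(x-\mu)\,dM$. For every bounded deterministic $f$,
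$$P\Big[W\int f\,dM\Big]=0,\qquad P\Big[\Big(\int f\,dM\Big)^2\Big]=\int f^2S\,dH.\tag{A-21}$$
For $Q=(1+v^\top W)P$ and $\beta=\beta_0$, the first identity gives $Q[M(t)]=0$ for all $t$. Thus $H_Q=H$, and (A-2) gives $D(Q,P)=0$. The second derivative of $U(\cdot,\beta_0)$ at $P$ therefore vanishes in every direction $(v^\top W)P$.

For general $(Q,\beta)$, each of $Q_1-Q$ and $Q^*-Q$ equals such a direction, with $v=O(\omega)$, plus $O(\omega^2)$. Hence $D(Q_1,Q)$ and $D(Q^*,Q)$ are $O(\omega^3)$. By (A-16),
$$\Phi^*-\Phi_1=O(\omega^4),$$
and the gradient of this difference is $O(\omega^3)$. Lemma A.5 applies with $j=4$.

We now evaluate $\mathcal E(Q)$ at $Q=(1+v^\top W)P$, with $v=Br$. Note that $v^\top W=r^\top\psi$ under (2.1). For both criteria, the minimizer on $\mathcal B_0$ is $\beta_0+O(|v|^2)$, and the minimizer on $\mathcal B_1$ is $\hat\beta(Q)+O(|v|^2)$. Both criteria vanish at $\hat\beta(Q)$. A difference of two minima lies between the differences of the criteria at the two minimizers. With (A-17), this gives
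$$\mathcal E(Q)=\mathrm{KL}(Q\|P)-\Phi_1(Q,\beta_0)+O(|v|^5).$$

Since $H_Q=H$, we have $W_Q=W-\int(\mu_Q-\mu)\,dM$ and $PW_Q=0$. Thus $(1+\lambda^\top W_Q)P$ is a probability measure for small $\lambda$. The multiplier $\lambda_1=O(|v|)$ maximizes $Q\log(1+\lambda^\top W_Q)$. Using (A-21), we obtain
$$\begin{aligned}\mathrm{KL}(Q\|P)-\Phi_1(Q,\beta_0)&=\min_\lambda\mathrm{KL}\big(Q\,\|\,(1+\lambda^\top W_Q)P\big)\\&=\frac{1+O(|v|)}2\min_\lambda\Big[(v-\lambda)^\top I(v-\lambda)+\int\{\lambda^\top(\mu_Q-\mu)\}^2S\,dH\Big].\end{aligned}$$
Because $\mu_Q-\mu=O(|v|)$, the last minimum is attained at $\lambda=v+O(|v|^3)$.

The martingale property gives $E(W\mid x,z\ge t)=-e^{x^\top\beta_0}\int_0^t(x-\mu)\,dH$. Therefore
$$v^\top\{\mu_Q(t)-\mu(t)\}=\frac{P[(v^\top W)\,Y(t)e^{x^\top\beta_0}v^\top\{x-\mu(t)\}]}{S_Q(t)}=-m_v(t)+O(|v|^3).$$
It follows that $\mathcal E(Q)=K(v)/2+O(|v|^5)$, and hence
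$$J(r)=\tfrac12|r|^2+\tfrac12K(Br)+O(|r|^5).\tag{A-22}$$

For (a), insert (A-22) in (A-18). For $u\le\log^2n$, the density of $|r_n^\circ|^2$ is
$$G'(u)\big[1+(\alpha_0+\alpha_1u-\bar Ku^2/2)/n+O\{(1+u)^4/n^2\}\big].$$
The total mass and (A-20), which also holds for $k=1$, determine $\alpha_0$ and $\alpha_1$.

Since $\{sG'(s)\}'=(l-s)G'(s)/2$, the derivative of the explicit terms in (2.7) has this same form. It has mass one and mean $l+lb_1/n$, because $E(\chi_l^2)^2=l(l+2)$. This proves (2.7). The same argument with mean $l$ applies to $\tilde\phi_1$.

Suppose that some rescaling had uniform error $o(1/n)$ along a subsequence. Then (2.7) would give $c_n=1+O(1/n)$ and
$$n(c_n-1)+\bar K(s-l-2)-b_1\to0\qquad\text{for every }s>0.$$
This is impossible, since $\bar K>0$.

For (b), average (A-18) over $\pm r$ and use (A-22). The result is
$$\exp\{-nK(Br)/2+O(n|r|^5+|r|^2+n^{-1})\}.$$
Uniformly for $s_n\le u\le n^{1-\epsilon/2}$, the density ratio thus lies between
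$$\exp\{-(K_++o(1))u^2/(2n)\}\quad\text{and}\quad\exp\{-(K_-+o(1))u^2/(2n)\}.$$
Integrate against the $\chi^2_l$ law conditioned to lie in this interval. The upper bound on the tail follows from $u\ge s_n$. The lower bound follows from Jensen's inequality, since the conditional second moment is $s_n^2\{1+o(1)\}$. The relative errors from smoothing and truncation are $O(n^{-3})=o(s_n^2/n)$. □

### A.4 Proof of Corollary 3.2

For a small constant $c_3$, consider the event $\rho(P_n)\le c_3\min(\gamma_n,1/\log n)$. By (A-3), it has probability $1-O(n^{-\infty})$.

Let $\beta'$ be either constrained minimizer of $\Phi_k$. On this event $|\nabla\Phi_k(\beta')|\le c_4\gamma_n$, where $c_4$ can be made arbitrarily small by decreasing $c_3$. Let $\beta$ lie in the ball used in (2.3), and satisfy the hypothesis if $\beta'$ is the minimizer on $\mathcal B_0$. Strong convexity and the first-order condition give
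$$\Phi_k(\beta)-\Phi_k(\beta')\ge c|\beta-\beta'|^2-c_4\gamma_n\sum_{j\notin\mathcal S}|\beta_j|.$$
For large $n$, the penalty on each coordinate in $\mathcal S$ is constant on the ball. For $j\notin\mathcal S$, it is at least $\gamma_n\min(|\beta_j|,\gamma_n)$. If $c_4<\min(c,1)$, the penalized criterion is therefore uniquely minimized at $\beta'$, whose support is $\mathcal S$. The penalties at the two minimizers are equal, so $\phi_k^{\rm pen}=\phi_k$. □

## References

- Bloznelis M, Götze F (2022). Edgeworth approximations for distributions of symmetric statistics. *Probab. Theory Related Fields* 183, 1153–1235.
- Chen SX, Cui H (2007). On the second-order properties of empirical likelihood with moment restrictions. *J. Econometrics* 141, 492–516.
- Cox DR (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.
- DiCiccio T, Hall P, Romano J (1991). Empirical likelihood is Bartlett-correctable. *Ann. Statist.* 19, 1053–1061.
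- Fan J, Li R (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96, 1348–1360.
- Féray V, Méliot PL, Nikeghbali A (2016). *Mod-φ Convergence: Normality Zones and Precise Deviations*. Springer, Cham.
- Götze F (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* 50, 333–355.
- Gu M (1992). On the Edgeworth expansion and bootstrap approximation for the Cox regression model under random censorship. *Canad. J. Statist.* 20, 399–414.
- Gu M, Zheng Z (1993). On the Bartlett adjustment for the partial likelihood ratio test in the Cox regression model. *Statist. Sinica* 3, 543–555.
- Kitamura Y (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69, 1661–1672.
- Lin DY, Wei LJ (1989). The robust inference for the Cox proportional hazards model. *J. Amer. Statist. Assoc.* 84, 1074–1078.
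- Mykland PA (1995). Dual likelihood. *Ann. Statist.* 23, 396–421.
- Mykland PA (1999). Bartlett identities and large deviations in likelihood theory. *Ann. Statist.* 27, 1105–1117.
- Owen AB (2001). *Empirical Likelihood*. Chapman and Hall/CRC, New York.
- Pierce DA, Bellio R (2015). Beyond first-order asymptotics for Cox regression. *Bernoulli* 21, 401–419.
- Qin GS, Jing BY (2001). Empirical likelihood for Cox regression model under random censorship. *Commun. Statist. Simul. Comput.* 30, 79–90.
- Sun Y, Sundaram R, Zhao Y (2009). Empirical likelihood inference for the Cox model with time-dependent coefficients via local partial likelihood. *Scand. J. Statist.* 36, 444–462.
- Tu D, Chen J, Shi P, Wu Y (2005). A Bartlett type correction for Rao's score test in Cox regression model. *Sankhyā* 67, 722–735.
- Wang D, Wu TT, Zhao Y (2019). Penalized empirical likelihood for the sparse Cox regression model. *J. Statist. Plann. Inference* 201, 71–85.
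- Wood ATA, Do KA, Broom BM (1996). Sequential linearization of empirical likelihood constraints with application to U-statistics. *J. Comput. Graph. Statist.* 5, 365–385.
- Zhao Y, Jinnah A (2012). Inference for Cox's regression models via adjusted empirical likelihood. *Comput. Statist.* 27, 1–12.
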